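\documentclass[a4paper, 10pt, oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\copt}{C_{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\fin}{end}

\begin{document}

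\title{Compact Oracles for the Restricted Shortest Path Problem\\ in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Restricted Shortest Path (RSP) query $(s,t,R)$ asks for a cheapest path from $s$ to $t$ that consumes at most $R$ units of a resource. We construct data structures that answer such queries in planar directed graphs, approximating the cost and never exceeding $R$. Costs are polynomially bounded non-negative integers, and resource values are arbitrary non-negative reals. For all fixed $\eps,\delta>0$, we obtain query time $\calO(n^\delta)$ with factor $3+\eps$ in space $\calO(n^{1+\delta})$, with factor $2+\eps$ in space $\calO(n^{4/3+\delta})$, and with factor $3/2+\eps$ in space $\calO(n^{3/2+\delta})$. Under a set disjointness hypothesis, such query times require essentially quadratic space for every factor below $3/2$, and essentially $n^{3/2}$ space for every factor below $2$. Under this hypothesis, the optimal space exponent therefore drops exactly at the factors $3/2$ and $2$.
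\end{abstract}

\section{Introduction}

The Restricted Shortest Path (RSP) problem asks for a cheapest path subject to a limit on a second quantity, such as delay or energy. It is NP-hard, and most theoretical work concerns the time needed to approximate one instance. In route planning, however, the network is fixed, while the endpoints and the limit change from query to query. The limit is often strict: a route that needs slightly more energy than the battery holds is of no use. We study how much memory is needed to answer such queries quickly in a planar network.

\begin{definition} \label{def:oracle}
Let $G=(V,E,c,r)$ be a simple, weakly connected, planar directed graph with $n$ vertices. Each edge has a \emph{cost} $c(e)\in\mathbb{N}_0$, bounded by a fixed polynomial in $n$, and a real \emph{resource value} $r(e)\ge 0$. For a walk $W$, let $c(W)$ and $r(W)$ be the sums over its edges, counted with multiplicity. Let $\copt(s,t,R)$ be the least cost of a path $W$ from $s$ to $t$ with $r(W)\le R$.

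An \emph{$\alpha$-oracle} is a data structure with the following behaviour on a query $(s,t,R)$. If there is no such path, it says so. Otherwise it returns $c(W)$ and $r(W)$ for a walk $W$ from $s$ to $t$ with
\[
r(W)\le R \qquad\text{and}\qquad c(W)\le\alpha\cdot\copt(s,t,R)~.
\]
\end{definition}

Removing cycles from a walk increases neither value, so allowing walks is harmless. Arithmetic takes constant time, and space is counted in words. A word holds $\calO(\log n)$ bits or one sum of resource values. We only add and compare resource values.

\subsection{Related Work}

For a single instance, approximation schemes that respect the resource bound were given by Hassin \cite{hassin}, Lorenz and Raz \cite{lorenz}, and Xue et al. \cite{xue}. Our starting point is the paper of Holzm\"uller \cite{holzmuller}, who asked what special graph classes allow and obtained time $\calO(n^2/\eps)$ for planar graphs. Ashvinkumar, Bernstein and Karczmarz \cite{abk} gave faster algorithms that approximate both criteria, as well as an all-pairs algorithm that is exact in one criterion. Ashvinkumar \cite{ashvinkumar} recently reached near-linear time for one source when both criteria are approximated.

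Less is known about queries. Indexes for road networks, such as that of Wang et al. \cite{wang}, are evaluated mainly by experiment. Filtser's hop-constrained distance oracles \cite{filtser} apply to undirected graphs and relax both criteria. A table for all pairs is a $(1+\eps)$-oracle of nearly quadratic size. For small $\delta$, the classical separator technique \cite{djidjev} reduces the size to about $n^{2-\delta}$ if a query may try $n^\delta$ separator vertices. We know of no earlier oracle, for any constant factor, whose space exponent stays below $2$ as $\delta$ tends to $0$.

Every $\alpha$-oracle decides exactly whether the $r$-distance from $s$ to $t$ is at most $R$. The closest earlier work is therefore on exact distance oracles for planar graphs. Using Cabello's Voronoi diagrams \cite{cabello}, Cohen-Addad, Dahlgaard and Wulff-Nilsen \cite{cdw} obtained logarithmic query time in truly subquadratic space. Charalampopoulos, Gawrychowski, Mozes and Weimann \cite{cgmw} and Long and Pettie \cite{longpettie} reached almost linear space. These constructions rely on the shortest paths from one source forming a tree. Restricted shortest paths do not form a tree: of two paths arriving at a vertex, one may be cheaper while the other uses less of the resource. They can therefore cross, and Voronoi cells need not be connected.

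\subsection{Contribution}

We show that almost linear space suffices for a constant factor, and that the space needed for smaller factors changes in steps. Table \ref{table:results} lists the results. The oracles are deterministic. For fixed $\eps$ and $\delta$ they are built in polynomial time, with an exponent that we have not tried to keep small. The lower bounds assume Hypothesis \ref{hyp:sd} on set disjointness, and they hold for acyclic graphs with costs in $\{0,1\}$.

\begin{table}[hbt]
\centering
\caption{Space of $\alpha$-oracles for the graphs of Definition \ref{def:oracle} with query time $\calO(n^\delta)$. The lower bounds are conditional, and hold for every $\xi>0$ once $\delta$ is small enough.} \label{table:results}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Factor & Previous upper bound & Our upper bound & Our lower bound\\
\hline
$1<\alpha<3/2$ & about $n^{2-\delta}$ & & $n^{2-\xi}$ (Theorem \ref{thm:lower})\\
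\hline
$3/2<\alpha<2$ & about $n^{2-\delta}$ & $\calO(n^{3/2+\delta})$ (Theorem \ref{thm:threehalves}) & $n^{3/2-\xi}$ (Theorem \ref{thm:lower})\\
\hline
$2<\alpha\le 3$ & about $n^{2-\delta}$ & $\calO(n^{4/3+\delta})$ (Theorem \ref{thm:two}) & \\
\hline
$3<\alpha$ & about $n^{2-\delta}$ & $\calO(n^{1+\delta})$ (Theorem \ref{thm:three}) & \\
\hline
\end{tabular}
\end{table}

The main idea is to make use of the crossings. If two walks from one source meet, then one of them reaches the meeting point with no more of the resource spent than the other. The other walk can adopt this prefix and stay feasible, and only its cost suffers. Hence, if the walks to the various targets meet often, one stored walk serves many targets. If they meet rarely, some closed curve splits the targets evenly and touches few walks. Alternating between these two cases gives a replacement for point location in Voronoi diagrams (Lemma \ref{lemma:location}).

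Two difficulties remain. First, a query must find out on which side of such a curve its target lies, and there is no room to store the curves. Section \ref{section:canonical} solves this by approximating all walks by walks with short names. Second, almost linear space requires many rounds of rerouting, each of which might double the cost. Section \ref{section:oracles} shows that the total loss does not depend on the number of rounds. The lower bounds are proved in Section \ref{section:lower}.

We borrow several ideas. Moving outwards through nested pieces comes from \cite{cgmw}, and side tests against paths that are broken into chords of pieces appear in \cite{longpettie}. The distinction between densely and sparsely intersecting curves is familiar from separator theorems for string graphs \cite{foxpach}. We also use the hitting set technique of Ullman and Yannakakis \cite{ullman}. Our lower bound gadgets are variants of the grid of Abboud and Dahlgaard \cite{abboud}.

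\section{Canonical Walks and Side Tests} \label{section:canonical}

Fix a constant $\lambda\in(1,2]$ and a constant positive integer $d$ divisible by $3$. Put
\[
\rho\coloneqq n^{1/d} \qquad\text{and}\qquad B\coloneqq n^{1/d^2}~,
\]
so that $B^d=\rho$. The notation $\softO$ hides powers of $\log n$. Hidden constants, and the exponents of these powers, may depend on $\lambda$, $d$ and the polynomial bounding the costs. We assume that $n$ exceeds a suitable constant.

We first subdivide every edge, giving its two values to one half and zeros to the other. We then replace every vertex of degree at least four by a directed cycle with zero costs and resource values, following the embedding. This preserves the answers to all queries and multiplies $n$ by at most a constant. From now on, the underlying undirected graph is simple and has maximum degree three. Connectivity always refers to this undirected graph. In Sections \ref{subsection:clusters} and \ref{subsection:location}, walks may also ignore edge directions.

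\subsection{Clusters} \label{subsection:clusters}

We need a version of Frederickson's divisions \cite{frederickson} with connected, vertex-disjoint parts. It follows from this theorem of Miller \cite{miller}. Suppose that a simple $2$-connected plane graph has $N$ vertices, faces of bounded length, and non-negative face weights, none of which exceeds $2/3$ of the total. Then one can efficiently find a simple cycle of length $\calO(\sqrt N)$ with at most $2/3$ of the weight on each side.

\begin{lemma} \label{lemma:split}
There is a constant $\kappa\ge1$ with the following property. Let $Q\subseteq V$ be connected, with $w$ marked vertices, where $w\ge4$ or $w=|Q|\ge2$. Then $Q$ can be split into two connected sets that are joined by at most $\kappa\sqrt{|Q|}$ edges and contain at most $3w/4$ marked vertices each.

\begin{proof}
If $|Q|\le3$, cut off a leaf of a spanning tree. So let $w\ge4$. If a bridge of $G[Q]$ has at least $w/4$ marked vertices on both sides, cut it. Otherwise direct each bridge towards its heavier side, and let $K$ be a $2$-edge-connected component that no bridge leaves. Each branch attached to $K$ has fewer than $w/4$ marked vertices. Since $1+3w/4\le w$, the component $K$ is not a single vertex. As degrees are at most three, $K$ is $2$-connected and each of its vertices carries at most one branch.

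Give each vertex of $K$ the number of marks on it and in its branch as its weight. This is less than $1+w/4\le w/2$. Apply Miller's theorem to the dual of $K$ with all edges subdivided, whose faces have length at most six. A simple dual cycle splits $K$ into two connected sets. Each branch goes with the vertex that carries it.
\end{proof}
\end{lemma}

A \emph{portal} of a set $Q\subseteq V$ is a vertex of $Q$ with a neighbour outside $Q$.

\begin{lemma} \label{lemma:clusters}
There is a binary tree of depth $\calO(\log n)$ whose nodes are connected vertex sets, called \emph{clusters}. The root is $V$, and every inner node is partitioned by its children. For $0\le i\le d$, certain clusters, called \emph{level-$i$ clusters}, partition $V$. Each of them has at most $\rho^i$ vertices and $\calO(\rho^{i/2})$ portals. The only level-$d$ cluster is $V$, and each level-$(i+1)$ cluster is a union of $\calO(\rho)$ level-$i$ clusters.

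\begin{proof}
Given a level-$(i+1)$ cluster, apply Lemma \ref{lemma:split}, with all vertices marked, as long as some part has more than $\rho^i$ vertices. This gives $\calO(\rho)$ parts. The sets that get split and have size in $(3x/4,x]$ are pairwise disjoint, so splitting them cuts $\calO(\rho^{i+1}/\sqrt x)$ edges. Summing a geometric series and adding the old portals, we find that the parts have $\calO(\rho\cdot\rho^{i/2})$ portals in total.

Next, as long as a part has $b>16\kappa\rho^{i/2}$ portals, split it with its portals marked. Each side then has more than $4\kappa\rho^{i/2}$ and at most $13b/16$ portals, and at most $2\kappa\rho^{i/2}$ portals are new. If there are $p$ such splits, then at least $p$ final parts arise from them. Hence $4\kappa\rho^{i/2}p\le\calO(\rho\cdot\rho^{i/2})+2\kappa\rho^{i/2}p$, and so $p\in\calO(\rho)$. Both phases have depth $\calO(\log n)$.
\end{proof}
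\end{lemma}

There are $\calO(n/\rho^i)$ level-$i$ clusters. Their portals are the \emph{level-$i$ portals}, of which there are $\calO(n/\rho^{i/2})$. Let $Q_i(v)$ be the level-$i$ cluster containing $v$, so $Q_0(v)=\{v\}$. For $u\ne v$, let $\lev(u,v)$ be the largest $j$ with $Q_j(u)\ne Q_j(v)$.

The siblings of a cluster $Q$ and of its ancestors partition $V\setminus Q$. We call these $\calO(\log n)$ sets the \emph{outer clusters} of $Q$. Choosing one edge across each split in the binary tree gives a spanning tree $T$ in which every cluster is connected.

\subsection{Locating a Target} \label{subsection:location}

Add auxiliary edges to obtain a plane triangulation $\widehat G$. The edges outside $T$ form a spanning tree $T^*$ of the dual of $\widehat G$, which we root at some face. For each vertex $t$, fix an incident face $\varphi(t)$. For a walk $W$ in $\widehat G$, let
\[
\chi(W,t)\in\mathbb{Z}_2
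\]
be the parity of the number of edges of $W$, with multiplicity, that lie on the path in $T^*$ from the root to $\varphi(t)$. We use four facts.
\begin{itemize}
\item[(F1)] $\chi$ is additive in $W$, and edges of $T$ contribute nothing.
\item[(F2)] For any list of $p$ edges, a structure of size $\calO(p)$ returns the sum of their values $\chi(e,t)$ in time $\calO(\log n)$.
\item[(F3)] If $W$ is closed, then $\chi(W,\cdot)$ is constant on every connected vertex set that $W$ avoids.
\item[(F4)] If $W$ is the boundary of a face $\varphi$, then $\chi(W,t)$ is the indicator of $\varphi(t)=\varphi$, up to an additive constant.
\end{itemize}
Fact (F1) is immediate. For (F2), the faces below an edge of $T^*$ form an interval in preorder, so a sorted list of interval ends suffices. For (F3) and (F4), recall that a closed walk and a closed dual walk cross an even number of times. So for closed $W$, the parity changes between adjacent faces exactly when $W$ uses their common edge an odd number of times.

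For a closed walk $W$, we regard $\chi(W,t)$ as the side of $W$ on which $t$ lies. This makes sense even if $W$ crosses itself.

\begin{lemma} \label{lemma:location}
Let $A$ be a cluster and $X\subseteq V\setminus A$. For each $t\in X$, let $P_t$ be a walk to $t$ whose first vertex, and no other, lies in $A$. Let $V_t$ be the set of its other vertices. Suppose that these walks have at most $U$ different first edges. Let $\to$ be a reflexive relation on $X$ such that $V_t\cap V_{t'}\ne\emptyset$ implies $t\to t'$ or $t'\to t$.

Then there is a structure that, given $t\in V$, lists $\softO(B)$ elements of $X$. If $t\in X$, the list contains some $t'$ with $t'\to t$. The structure consists of $\softO(UB)$ words and references to prefixes of the given walks. A query takes time $\softO(B)$, plus $\softO(1)$ evaluations of $\chi(\cdot,t)$ on such prefixes.

\begin{proof}
Put $\theta\coloneqq B^{-1/2}$. We build a tree recursively. Each node has a non-empty set $S\subseteq X$, and the root has $S=X$. Children with empty sets are omitted. Let $N\coloneqq|S|$.

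If some $t'\in S$ satisfies $t'\to t$ for at least $\theta^2N$ elements $t\in S$, we make a \emph{pick node}. It stores $t'$, and its child receives the other elements of $S$.

Otherwise we make a \emph{split node}. By reflexivity, $N>\theta^{-2}\ge12$. Fewer than $2\theta^2N^2$ ordered pairs in $S$ have intersecting sets $V_t,V_{t'}$. Call $t\in S$ \emph{light} if $V_t$ meets $V_{t'}$ for at most $\theta N$ elements $t'\in S$. At most $2\theta N$ elements are not light.

Fix $a\in A$. For each vertex $v$, define a walk $\omega(v)$ from $v$ to $a$. Follow $T$ towards $a$ until the first vertex that lies in $A$ or in $V_t$ for a light $t$. In the second case, follow one such $P_t$ backwards to $A$. Finish with a path of $T$ inside $A$. If $\omega(v)$ meets $V_{t'}$ for a light $t'$, then the second case applies and $V_{t'}$ meets $V_t$. Thus this happens for at most $\theta N$ light elements $t'$.

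For an edge $e=vw$ of $\widehat G$, let $C_e$ be the closed walk formed by $\omega(v)$, $e$ and $\omega(w)$. By (F1), $\chi(C_e,\cdot)$ is the sum of $\chi(e,\cdot)$ and the values for at most two prefixes.

We claim that, for some $e$, each of the two values of $\chi(C_e,\cdot)$ is taken on at least $N/4$ elements of $S$. This is a parity version of the fundamental cycle lemma of Lipton and Tarjan \cite{lipton}. Suppose it fails. Then we can add a constant to each $\chi(C_e,\cdot)$ to obtain a function $f_e$ that is non-zero on fewer than $N/4$ elements of $S$. Consider a face $\varphi$ with edges $e_1,e_2,e_3$. In $C_{e_1},C_{e_2},C_{e_3}$ together, each of the three walks $\omega(v)$ occurs twice. By (F4), there is a constant $b_\varphi$ such that
\[
f_{e_1}(t)+f_{e_2}(t)+f_{e_3}(t)=[\varphi(t)=\varphi]+b_\varphi \qquad\text{for all } t\in S~.
\]
All three functions vanish on more than $N/4\ge3$ elements, and at most three vertices have $\varphi(t)=\varphi$. Hence $b_\varphi=0$. Now fix $t\in S$ and sum over all faces. Every edge occurs twice, so the left side gives $0$, while the right side gives $1$. This contradiction proves the claim.

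The split node stores such an edge $e$ and the corresponding prefixes. Let $S_*$ consist of the elements $t\in S$ that are not light or for which $V_t$ meets $C_e$. For $b\in\mathbb{Z}_2$, let $S_b$ consist of the remaining elements with $\chi(C_e,t)=b$. The children receive these three sets. We have $|S_*|\le4\theta N$ and $|S_0|,|S_1|\le3N/4$.

A query $t$ lists the element stored at each pick node that it visits, and continues with the child. At a split node, it continues both with $S_*$ and with $S_b$ for $b=\chi(C_e,t)$. If $t\in X$, the query visits every node whose set contains $t$. The last of these is a pick node whose element $t'$ satisfies $t'\to t$.

A root-to-leaf path has $\calO(B\log n)$ pick nodes and $\calO(\log n)$ split nodes. It moves to a child $S_*$ only $\calO(d^2)$ times, as each such move multiplies the size by at most $4n^{-1/(2d^2)}$. Consider any rooted subtree that contains at most one of the children $S_0,S_1$ of each split node. Its leaves are determined by the positions of the moves to $S_*$. So it has $\softO(1)$ leaves, $\softO(1)$ split nodes and $\softO(B)$ nodes. This bounds the query time.

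Finally, fix a first edge. For $t\in S\setminus S_*$, the set $V_t$ is connected and avoids $C_e$. By (F3), the side of $t$ is that of the second vertex of $P_t$. Therefore the nodes whose sets contain an element with this first edge form a subtree of the kind just considered. The $U$ subtrees obtained in this way cover the tree.
\end{proof}
\end{lemma}

Our first application tests many disjoint walks at once.

\begin{lemma} \label{lemma:disjoint}
Let $Q$ be a cluster, and let $H,H'$ be outer clusters of $Q$, possibly equal. Let $A_1,\dots,A_p$ be pairwise vertex-disjoint walks inside $Q$, each from a neighbour of $H$ to a neighbour of $H'$. There is a structure of $\softO(pB)$ words and references to prefixes of these walks that computes $\sum_k\chi(A_k,t)$ for any $t\in Q$. It takes time $\softO(B)$, plus $\softO(B)$ evaluations of $\chi(\cdot,t)$ on such prefixes.

\begin{proof}
Extend $A_k$ by one edge at each end to a walk $A_k^+$ from $H$ to $H'$. By (F2), it suffices to find the sum of the entries of the vector $\pi(t)\coloneqq(\chi(A_k^+,t))_{1\le k\le p}$.

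From each $t\in Q$, follow $T$ towards a fixed vertex of $A_1$ until one of the walks $A_k$ is reached. Let $Y_k$ be the set of vertices for which this walk is $A_k$. The sets $Y_k$ are connected and partition $Q$. For $l,l'\ne k$, the walks $A_l^+$ and $A_{l'}^+$, together with paths of $T$ inside $H$ and $H'$, form a closed walk that avoids $Y_k$. By (F1) and (F3), $\pi_l+\pi_{l'}$ is constant on $Y_k$. Hence $\pi$ takes at most four values on $Y_k$.

Apply Lemma \ref{lemma:location} with $A=H$ and $X=Q$. For $t\in Y_k$, let $P_t$ consist of a prefix of $A_k^+$ and the path of $T$ used above, so that $V_t\subseteq Y_k$. Let $t'\to t$ mean that $t$ and $t'$ lie in the same set $Y_k$. There are at most $p$ first edges. By (F1) and (F2), a prefix of $P_t$ is evaluated through a prefix of $A_k$. A query therefore yields $\softO(B)$ candidate vectors, one of which is $\pi(t)$.

We represent the at most $4p$ vectors by the leaves of their compressed binary trie. An inner node stores only the coordinate on which it branches, and a leaf stores the sum of the entries of its vector. Given two different candidates, their lowest common ancestor supplies a coordinate $l$ in which they differ. Evaluating $\chi(A_l^+,t)$ eliminates a wrong one. We repeat this until only $\pi(t)$ is left.
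\end{proof}
\end{lemma}

\subsection{Canonical Walks}

From here on, walks follow the directed edges of $G$. A walk $P$ \emph{$\gamma$-covers} a walk $W$ if they have the same start and the same end, $r(P)\le r(W)$, and $c(P)\le\gamma c(W)$. For $\mu>1$, the \emph{$\mu$-classes} are $\{0\}$ and the intervals $[\mu^k,\mu^{k+1})$ with $k\in\mathbb{N}_0$. To \emph{$\mu$-thin} a family of walks, we keep one walk of least resource value for each start, end and $\mu$-class of the cost. Every walk of the family is then $\mu$-covered by one that was kept.

\begin{lemma} \label{lemma:arcs}
In polynomial time, one can construct a family of walks, called \emph{arcs}, and a structure of size $\softO(n\rho^2)$ with the following properties.
\begin{itemize}
\item[(i)] Every walk is $\lambda$-covered by a concatenation of fewer than $2^d$ arcs.
\item[(ii)] Every prefix $S$ of an arc has a name of $\calO(1)$ words. From this name and any $t\in V$, the value $\chi(S,t)$ can be computed in time $\softO(\rho)$.
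\end{itemize}

\begin{proof}
Define $\mu$ by $\mu^{(2+\log_2n)^d}=\lambda$. Polynomially bounded costs fall into $\softO(1)$ different $\mu$-classes. Put $\gamma_0\coloneqq1$ and $\gamma_{i+1}\coloneqq\mu\gamma_i^{1+\log_2n}$. By induction, $\gamma_i\le\mu^{(2+\log_2n)^i}\le\lambda$ for $i\le d$.

The only arc of a level-$0$ cluster is its trivial walk. Now let $Q$ be a level-$(i+1)$ cluster. We call the level-$i$ clusters in $Q$ its \emph{parts}. Let $Z$ be the set of their portals, so $|Z|\in\calO(\rho^{1+i/2})$. We construct arcs inside $Q$ that $\gamma_{i+1}$-cover all walks inside $Q$ with both ends in $Z$. Note that $Z$ contains the portals of $Q$.

\emph{Choosing paths.} For every ordered pair in $Z$ and every integer budget up to $n\max_ec(e)$, compute a simple path inside $Q$ of least resource value within this budget, if there is one. The usual dynamic program does this in polynomial time; see \cite[Section 2]{holzmuller}. These paths $1$-cover all the walks in question.

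For each $k$, consider the paths that visit at least $2^k$ and fewer than $2^{k+1}$ vertices of $Z$. The greedy algorithm finds a set $Z_k\subseteq Z$ of size $\softO(|Z|/2^k)$ that meets all of them. Cut each of these paths in two at a vertex of $Z_k$, and $\mu$-thin the resulting family, separately for each $k$. There remain $\softO(|Z||Z_k|)$ paths for this $k$. Over all $k$, the remaining paths make $\softO(|Z|^2)$ visits to $Z$.

\emph{Turning paths into segments.} Each remaining path consists of maximal subpaths inside parts, separated by single edges. Replace each of these subpaths by an arc of its part that $\gamma_i$-covers it, and give that arc rank $0$. Then repeat the following step while two arcs of the same rank $q$ in this sequence share a vertex. Follow the earlier arc up to that vertex, and the later arc from there. This gives a walk inside one part, between two of its portals. Replace both arcs, and everything between them, by an arc that $\gamma_i$-covers this walk, and give it rank $q+1$.

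An arc of rank $q$ replaces at least $2^q$ of the original subpaths, so $q\le\log_2n$. By induction, it $\gamma_i^{q+1}$-covers the stretch of the original path that it replaces. We call the final sequence a \emph{segment}, and its arcs and edges \emph{hops}. Within a segment, arcs of equal rank are vertex-disjoint. The arcs of $Q$ are the concatenations of two segments. They have the required covering property, and their number, lengths and costs are polynomially bounded.

\emph{Proof of (i).} We show that a walk inside a level-$i$ cluster is $\lambda$-covered by a concatenation of at most $2^i-1$ arcs. This is trivial for $i=0$. A walk inside $Q$ that avoids $Z$ lies in one part. Otherwise cut it at its first and last visits to $Z$. The middle piece is covered by one arc, and each of the two outer pieces lies in one part.

\emph{Proof of (ii).} We store the segments as lists of hops, naming an arc by its two segments. Each level has $\softO((n/\rho^{i+1})\rho^{i+2})=\softO(n\rho)$ hops. A prefix of an arc is named by its segments, the number of complete hops, and recursively by a prefix of the next hop. This takes $\calO(d)$ words.

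Call the dyadic intervals in the hop list of a segment its \emph{blocks}. The complete hops of a prefix form $\calO(\log n)$ blocks. For a block in $Q$, the value $\chi(\cdot,t)$ is the sum of three contributions.
\begin{itemize}
\item The single edges are handled by (F2).
\item An arc can be closed by a path of $T$ inside its part. By (F3), the total contribution of the arcs in parts not containing $t$ depends only on which part, or which outer cluster of $Q$, contains $t$. We store it in a table of size $\softO(\rho)$.
\item The arcs in each part are grouped by their rank and by a pair of outer clusters of that part adjacent to their ends. This gives $\softO(1)$ groups per part. We apply Lemma \ref{lemma:disjoint} to every group, and query the groups of the part that contains $t$, if any.
\end{itemize}
This takes space $\softO(\rho)$ per hop. An evaluation on level $i+1$ takes time $\softO(B)$ and makes $\softO(B)$ evaluations on level $i$. The total time is $\softO(B^d)=\softO(\rho)$.
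\end{proof}
\end{lemma}

A walk is \emph{canonical} if it is a concatenation of at most $(3d+1)2^d$ arcs and edges. There are polynomially many canonical walks, their costs are polynomially bounded, and Lemma \ref{lemma:arcs}(ii) extends to their prefixes.

The \emph{table} of a pair $(u,v)$ is obtained by $\lambda$-thinning the canonical walks from $u$ to $v$. It stores the costs and resource values of $\softO(1)$ walks, and every walk from $u$ to $v$ is $\lambda^2$-covered by one of them.

\section{Approximate Oracles} \label{section:oracles}

\subsection{Rerouting}

To control the cost of switching between two walks, we only switch between walks whose costs are distributed in a similar way.

\begin{definition}
Let $W$ be a walk from $u$ to $t\ne u$. For $l\le\lev(u,t)$, let
\begin{align*}
\head_l(W)&\coloneqq\text{the cost of the longest prefix of $W$ inside $Q_l(u)$,}\\
\tail_l(W)&\coloneqq\text{the cost of the longest suffix of $W$ inside $V\setminus Q_l(u)$,}\\
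\fin_l(W)&\coloneqq\text{the cost of the longest suffix of $W$ inside $Q_l(t)$.}
\end{align*}
These numbers and $c(W)$ form the \emph{profile} of $W$. The \emph{type} of $W$ consists of $\lev(u,t)$ and the $\lambda$-classes of the entries of the profile.
\end{definition}

Canonical walks have $\softO(1)$ types. The value $\tail_l(W)$ does not increase with $l$, and
\begin{equation} \label{eq:headtail}
\head_l(W)+\tail_l(W)\le c(W)~.
\end{equation}

\begin{lemma} \label{lemma:reroute}
Let $Y$ be a cluster or the complement of a cluster, let $U$ be the number of edges between $Y$ and $V\setminus Y$, and let $u\notin Y$. Given the structure of Lemma \ref{lemma:arcs}, there is a structure $\calD(u,Y)$ of size $\softO(UB)$ that holds names of $\softO(UB)$ canonical walks from $u$ to $Y$, called \emph{guides}. On a query $t\in Y$, it lists $\softO(B)$ guides in time $\softO(\rho)$.

For every walk $W$ from $u$ to $t$, there are a listed guide $P'=P'_1P'_2$ and a walk $P=P_1P_2$ from $u$ to $t$ such that
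\begin{itemize}
\item[(a)] $P_2$ and $P'_2$ start at the same vertex and lie inside $Y$,
\item[(b)] $r(P'_1P_2)\le r(W)$, and
\item[(c)] $P$ and $P'$ have the same type, and each entry of their profiles is at most $\lambda^2$ times the corresponding entry for $W$.
\end{itemize}

\begin{proof}
Fix a type. For each $t\in Y$, let $P_t$ be a canonical walk of this type from $u$ to $t$ with least resource value, if there is one. The set $V\setminus Y$ is partitioned by $\calO(\log n)$ clusters $A$. For each $A$, consider the targets $t$ for which the last vertex of $P_t$ outside $Y$ lies in $A$. Apply Lemma \ref{lemma:location} to the suffixes that start at this last visit.

Here we put $t'\to t$ if there are decompositions $P_t=P_1P_2$ and $P_{t'}=P'_1P'_2$ that satisfy (a) and $r(P'_1)\le r(P_1)$. This relation meets the requirements of that lemma. A prefix of one of the suffixes is evaluated through two prefixes of $P_t$. The guides are the walks $P_{t'}$ of the stored elements $t'$. A query is passed to the structures for all types and all $A$.

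Now let $W$ be given. In $W$, keep the edge that follows each prefix defining a value $\head_l$. Also keep the edge that precedes each suffix defining a value $\tail_l$ or $\fin_l$. These are at most $3d$ edges. Replace each of the remaining pieces according to Lemma \ref{lemma:arcs}(i). The result is a canonical walk $\widetilde W$ that $\lambda$-covers $W$.

Because of the kept edges, the prefix defining $\head_l(\widetilde W)$ is contained in the replacement of the prefix defining $\head_l(W)$. The same holds for the suffixes. So no entry of the profile grows by more than a factor $\lambda$. Take the type of $\widetilde W$, and let $P\coloneqq P_t$ and $P'\coloneqq P_{t'}$ for a listed $t'$ with $t'\to t$. Then (a) and (c) hold, and $r(P'_1P_2)\le r(P)\le r(\widetilde W)\le r(W)$.
\end{proof}
\end{lemma}

With each guide, we store the end vertex, cost and resource value of $\softO(1)$ of its prefixes. For a guide from $u$ to $t'$ with $j=\lev(u,t')$, these are the following.
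\begin{itemize}
\item For $l\le j$, the \emph{level-$l$ exit} is the longest prefix inside $Q_l(u)$. It ends at a portal of $Q_l(u)$.
\item The \emph{checkpoints} are the guide itself and, for each $\lambda$-class, the shortest prefix with cost in that class that does not lie inside $Q_j(u)$, if there is one.
\item Suppose a checkpoint ends at $y$ and does not lie inside $Q_l(y)$. Its \emph{level-$l$ entry} is its prefix up to the moment at which it enters $Q_l(y)$ for the last time. It ends at a portal of $Q_l(y)$.
\end{itemize}
In Lemma \ref{lemma:reroute}, the level-$l$ exit of $P'$ is a prefix of $P'_1$ whenever $P'_1$ leaves $Q_l(u)$. The level-$l$ entry of $P'$ is a prefix of $P'_1$ whenever $P'_2$ lies inside $Q_l(t')$.

\subsection{Main Results}

Each oracle produces, from $s\ne t$ alone, a list of candidate walks from $s$ to $t$ with their costs and resource values. It returns the cheapest candidate that respects $R$, or reports that there is none. This is an $\alpha$-oracle if every walk from $s$ to $t$ is $\alpha$-covered by a candidate.

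We prepare the structure of Lemma \ref{lemma:arcs} both for $G$ and for the graph with all edges reversed. Given $\eps,\delta>0$, we choose $d>3/\delta$, and then $\lambda$ close enough to $1$. Factors $\softO(\rho^3)$ are then in $\calO(n^\delta)$. All constructions take polynomial time.

\begin{theorem} \label{thm:threehalves}
For fixed $\eps,\delta>0$, every graph as in Definition \ref{def:oracle} has a $(3/2+\eps)$-oracle with space $\calO(n^{3/2+\delta})$ and query time $\calO(n^\delta)$.

\begin{proof}
For every vertex $v$ and level $j<d$, store $\calD(v,V\setminus Q_j(v))$. In the reversed graph, store $\calD(v,Y)$ for each level-$j$ cluster $Y\ne Q_j(v)$ inside $Q_{j+1}(v)$. Also store the tables, in both directions, between $v$ and the level-$j$ portals in $Q_{j+1}(v)$. Level $j$ takes space $\softO(n\rho^{2+j/2})$.

A query uses level $j=\lev(s,t)$ only. It asks $\calD(s,V\setminus Q_j(s))$ about $t$, and combines the level-$j$ exit of each listed guide with the table from there to $t$. In the reversed graph, it asks $\calD(t,Q_j(s))$ about $s$, and combines the level-$j$ entry of each listed guide with the table from there to $s$.

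Let $W$ be a walk from $s$ to $t$ of cost $K$. If $\tail_j(W)\le K/2$, apply Lemma \ref{lemma:reroute} to the first structure. The walk $P'_1P_2$ has resource value at most $r(W)$ and cost at most
\[
c(P')+\tail_j(P)\le\tfrac32\lambda^2K~.
\]
It begins with the level-$j$ exit of $P'$, so a candidate $\lambda^2$-covers it. Otherwise $\head_j(W)\le K/2$ by \eqref{eq:headtail}. This is the value $\fin_j$ of the reversed walk, and the same argument applies to the second structure, with $c(P_2)\le\fin_j(P)$. The factor is $\frac32\lambda^4$.
\end{proof}
\end{theorem}

\begin{theorem} \label{thm:two}
For fixed $\eps,\delta>0$, every graph as in Definition \ref{def:oracle} has a $(2+\eps)$-oracle with space $\calO(n^{4/3+\delta})$ and query time $\calO(n^\delta)$.

\begin{proof}
Let $l\coloneqq2d/3$, so $\rho^l=n^{2/3}$. Queries with $\lev(s,t)<l$ are answered by the levels below $l$ of the previous construction, in space $\softO(n^{4/3}\rho^2)$. For the other queries we store
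\begin{itemize}
\item $\calD(v,V\setminus Q_l(v))$ for every vertex $v$,
\item $\calD(u,Q)$ for every level-$l$ portal $u$ and every level-$l$ cluster $Q$ not containing $u$, and
\item the tables from the portals of each level-$l$ cluster to all its vertices.
\end{itemize}
There are $\calO(n^{1/3})$ level-$l$ clusters with $\calO(n^{1/3})$ portals each, so this takes space $\softO(n^{4/3}B)$.

Let $Q\coloneqq Q_l(t)$. A query asks $\calD(s,V\setminus Q_l(s))$ about $t$. If a listed guide ends in $Q$, its level-$l$ entry and the table to $t$ give \emph{direct} candidates. In addition, for every listed guide, we follow its level-$l$ exit to a portal $u$ and ask $\calD(u,Q)$ about $t$. We continue with the level-$l$ entry of each guide found there, and then with the table to $t$. All of this is also stored and carried out for the reversed graph, with $s$ and $t$ exchanged.

Let $W$ be a walk from $s$ to $t$ of cost $K$. By symmetry we may assume $\fin_l(W)\le\head_l(W)$. Then $\tail_l(W)+\fin_l(W)\le K$ by \eqref{eq:headtail}. Apply Lemma \ref{lemma:reroute} to the first structure, let $t'$ be the end of $P'$, and put $W_1\coloneqq P'_1P_2$. We have $r(W_1)\le r(W)$ and
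\[
c(W_1)\le\lambda^2\bigl(K+\tail_l(W)\bigr)~.
\]
Apply the lemma again, to $\calD(u,Q)$ and the part of $W_1$ after the exit. This gives a candidate with resource value at most $r(W)$ and cost at most $\lambda^4(c(W_1)+\fin_l(W_1))$. There are three cases.
\begin{itemize}
\item If $P_2$ does not lie inside $Q$, then $\fin_l(W_1)=\fin_l(P)\le\lambda^2\fin_l(W)$. Hence $c(W_1)+\fin_l(W_1)\le2\lambda^2K$.
\item If $P_2$ lies inside $Q$ but $P'_2$ does not lie inside $Q_l(t')$, then
\[
c(P_2)\le\fin_l(P)\le\lambda\fin_l(P')\le\lambda c(P'_2)~.
\]
Hence $c(W_1)\le\lambda c(P')\le\lambda^3K$, and so $c(W_1)+\fin_l(W_1)\le2\lambda^3K$.
\item If $P_2$ lies inside $Q$ and $P'_2$ lies inside $Q_l(t')$, then these two clusters are equal. A direct candidate $\lambda^2$-covers $W_1$, whose cost is at most $2\lambda^2K$.
\end{itemize}
The factor is at most $2\lambda^7$.
\end{proof}
\end{theorem}

For almost linear space, we can only afford tables between portals of the same level. Algorithm \ref{alg:climb} reaches such portals by repeated rerouting. For a query with $j=\lev(s,t)$, it is started with the trivial walk at $s$ and $k=0$. It represents a walk by its end vertex, cost and resource value.

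\begin{algorithm}[hbt]
\begin{algorithmic}[1]
\Function{Climb}{walk $F$ from $s$ to a vertex $u\in Q_k(s)$, level $k\le j$}
  \For{each guide $P'$ that $\calD(u,V\setminus Q_k(u))$ lists for $t$ and whose end $t'$ has $\lev(u,t')=j$}
    \For{each checkpoint $S$ of $P'$}
      \State output $FS$
    \EndFor
    \For{$l=k,\dots,j-1$}
      \State \Call{Climb}{$F$ followed by the level-$l$ exit of $P'$, $l+1$}
    \EndFor
  \EndFor
\EndFunction
\end{algorithmic}
\caption{Leaving the clusters around $s$} \label{alg:climb}
\end{algorithm}

In a call with $k\ge1$, the vertex $u$ is a level-$(k-1)$ portal. The structures needed for this $k$ therefore take space $\softO((n/\rho^{(k-1)/2})\rho^{k/2}B)\subseteq\softO(n\rho^2)$. For $k=0$ they take space $\softO(nB)$.

\begin{lemma} \label{lemma:climb}
Let $\Lambda\coloneqq\lambda^{2d+2}$. Algorithm \ref{alg:climb} takes time $\softO(\rho^2)$ and outputs $\softO(\rho)$ walks, with the following properties.
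\begin{itemize}
\item[(i)] For each output walk, with end $y$, we know a prefix that ends at a portal of $Q_j(s)$. For every $l$ with $t\notin Q_l(y)$, we also know a prefix that ends at a portal of $Q_l(y)$.
\item[(ii)] For every walk $W$ from $s$ to $t$, some output walk $F^*$ can be continued to $t$ by a walk $W^*$ with
\[
r(F^*W^*)\le r(W)~,\qquad c(F^*W^*)\le2\Lambda c(W)~,\qquad c(W^*)\le\Lambda c(W)~.
\]
\end{itemize}

\begin{proof}
The recursion has depth at most $d$, and each call produces $\softO(B)$ outputs and further calls. This gives the two bounds.

For (i), consider an output $FS$. The checkpoint $S$ starts in $Q_j(s)$ and leaves it, so it begins with the level-$j$ exit of its guide. If $S$ lies inside $Q_l(y)$, then $l>j$ and $Q_l(y)=Q_l(s)$, which contains $t$. So $S$ has a level-$l$ entry whenever $t\notin Q_l(y)$.

For (ii), let $K\coloneqq c(W)$. We say that a call with arguments $(F,k)$ is \emph{good} if there is a walk $W_0$ from $u$ to $t$ such that, with $\tau\coloneqq\tail_k(W_0)$,
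\[
r(FW_0)\le r(W)~,\qquad c(F)+c(W_0)+\tau\le2\lambda^{2k}K~,\qquad\tau\le\lambda^{2k}K~.
\]
The term $\tau$ is a reserve that pays for all later reroutings. The first call is good, with $W_0=W$. We show that a good call either makes another good call or has the required output.

Apply Lemma \ref{lemma:reroute} to $W_0$. The guide $P'$ is among those considered, because it has the type of $P$ and $\lev(u,t)=j$. The walk $FP'_1P_2$ has resource value at most $r(W)$, and $c(P_2)\le\tail_k(P)\le\lambda^2\tau$. Let $l\le j$ be maximal such that $P'_1$ does not lie inside $Q_l(s)$. Since $P'_1$ ends outside $Q_k(s)$, we have $l\ge k$.

Suppose that $l<j$. Then $P'_1$ lies inside $Q_{l+1}(s)$, so
\[
c(P'_1)\le\head_{l+1}(P')\le\lambda^2\head_{l+1}(W_0)~.
\]
Consider the call made for $P'$ and $l$. Let $W_1$ be the part of $P'_1P_2$ after the level-$l$ exit. As $P_2$ starts inside $Q_{l+1}(s)$, the new reserve is
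\[
\tau'\coloneqq\tail_{l+1}(W_1)=\tail_{l+1}(P)\le\lambda^2\tail_{l+1}(W_0)\le\lambda^2\tau~.
\]
By \eqref{eq:headtail}, the last two displays give $c(P'_1)+\tau'\le\lambda^2c(W_0)$. Therefore
\[
c(FP'_1P_2)+\tau'\le\lambda^2\bigl(c(F)+c(W_0)+\tau\bigr)\le2\lambda^{2k+2}K~.
\]
Since $l+1\ge k+1$, the new call is good.

Suppose that $l=j$. Let $S$ be the checkpoint for the $\lambda$-class of $c(P'_1)$. Then $P'_1=SS'$ for a walk $S'$ with $c(S')\le(\lambda-1)c(P'_1)$. Put $F^*\coloneqq FS$ and $W^*\coloneqq S'P_2$. We obtain
\begin{align*}
c(F^*W^*)&\le c(F)+\lambda^2c(W_0)+\lambda^2\tau\le2\lambda^{2k+2}K~,\\
c(W^*)&\le(\lambda-1)\cdot2\lambda^{2k+2}K+\lambda^{2k+2}K\le\lambda^{2k+4}K~,
\end{align*}
where the last step uses $2\lambda-1\le\lambda^2$. The claim follows from $k\le d-1$.
\end{proof}
\end{lemma}

\begin{theorem} \label{thm:three}
For fixed $\eps,\delta>0$, every graph as in Definition \ref{def:oracle} has a $(3+\eps)$-oracle with space $\calO(n^{1+\delta})$ and query time $\calO(n^\delta)$.

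\begin{proof}
Store the structures for Algorithm \ref{alg:climb} in $G$ and in the reversed graph. For every $i<d$, store the tables for all pairs of level-$i$ portals that lie in a common level-$(i+1)$ cluster. There are $\calO(n\rho)$ such pairs, so the total space is $\softO(n\rho^2)$.

A query first climbs from $s$ towards $t$. Consider an output $F$ with end $y$. If $y=t$, then $F$ is a candidate. Otherwise let $i\coloneqq\lev(y,t)$, and climb from $t$ towards $y$ in the reversed graph. Read each output of this second run as a walk $F'$ in $G$ that ends at $t$. By Lemma \ref{lemma:climb}(i), we know a prefix of $F$ ending at a portal $u$ of $Q_i(y)$, and a suffix of $F'$ starting at a portal $v$ of $Q_i(t)$. The table of $(u,v)$ is stored. Joining the prefix and the suffix by its entries gives the candidates. The query takes time $\softO(\rho^3)$.

Let $W$ be a walk from $s$ to $t$ of cost $K$, and take $F^*$ and $W^*$ from Lemma \ref{lemma:climb}(ii). If $F^*$ ends at $t$, it $2\Lambda$-covers $W$. Otherwise apply the lemma to the reverse of $W^*$. This gives an output $F'$ and a walk $M$ such that $MF'$ is a walk that $2\Lambda$-covers $W^*$. The walk $F^*MF'$ has resource value at most $r(W)$ and cost at most
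\[
c(F^*)+2\Lambda c(W^*)\le\Lambda c(F^*W^*)+\Lambda c(W^*)\le3\Lambda^2K~.
\]
Its piece from $u$ to $v$ is $\lambda^2$-covered by a table entry. The factor is therefore $3\Lambda^2\lambda^2$.
\end{proof}
\end{theorem}

\begin{remark}
Every candidate consists of $\calO(d)$ prefixes of canonical walks of $G$ or of the reversed graph. Keeping their names allows the oracles to output the walk itself by expanding the hops. If all costs are zero, the least resource value among the candidates is the exact distance. Theorem \ref{thm:three} thus also recovers, without Voronoi diagrams, exact distance oracles with space $\calO(n^{1+\delta})$ and query time $\calO(n^\delta)$, which were first obtained in \cite{cgmw}.
\end{remark}

\section{Lower Bounds} \label{section:lower}

In the \emph{set disjointness} problem, we preprocess a family of non-empty sets of total size $N$. A query names two of the sets and asks whether they intersect. P\u{a}tra\c{s}cu and Roditty \cite{patrascu} conjectured that constant query time requires nearly quadratic space. Goldstein et al. \cite{goldstein} conjectured that query time $q$ requires space $N^2/q^2$, up to logarithmic factors. We need only the following qualitative consequence of the second conjecture, which does not depend on the exact trade-off.

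\begin{hypothesis} \label{hyp:sd}
For every $\xi>0$ there is $\delta>0$ such that set disjointness has no data structure with space $\calO(N^{2-\xi})$ and query time $\calO(N^\delta)$.
\end{hypothesis}

The graphs in this section are acyclic, and we describe them with negative resource values and the bound $R=0$. To remove the negative values, let $\psi(v)$ be a sufficiently large multiple of the position of $v$ in a topological order. Add $\psi(v)-\psi(u)$ to the resource value of each edge $(u,v)$, and use $R=\psi(t)-\psi(s)$. All numbers remain polynomially bounded integers.

A \emph{$p\times q$ grid} has $p$ rows, directed from left to right, and $q$ columns, directed downwards. Rows are numbered from the top and columns from the left. Row $a$ starts at \emph{input} $a$, column $b$ ends at \emph{output} $b$, and they share one vertex $x_{ab}$. We subdivide the row edge entering $x_{ab}$ by a vertex $y_{ab}$, and the column edge leaving $x_{ab}$ by a vertex $z_{ab}$. The optional edge from $y_{ab}$ to $z_{ab}$ is the \emph{diagonal} $(a,b)$. With any set of diagonals, the graph is planar and acyclic. Costs and resource values that are not specified are zero.

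\begin{lemma} \label{lemma:switch}
Let integers $M_{ab}$ be given for some positions $(a,b)$ of a $p\times q$ grid. Let $h\ge1$ and $H\coloneqq h(p+1)$. We can add diagonals of cost $1$ and choose resource values so that the following holds for paths from input $i$ to output $j$.
\begin{itemize}
\item A path of cost $0$ has resource value at least $H(j-1)+h$.
\item A path of cost $1$ has resource value $M_{ij}$ if it uses the diagonal $(i,j)$, and at least $M_{ab}+h$ if it uses another diagonal $(a,b)$. A path of the first kind exists exactly if $M_{ij}$ is given.
\item If all given integers are $0$, a path of cost $2$ has resource value at least $-H(j-1)$.
\end{itemize}

\begin{proof}
Give the edge leaving input $i$ the value $-hi$, and the edge entering output $j$ the value $Hj$. For each given $M_{ab}$, add the diagonal $(a,b)$ with value $M_{ab}+ha-Hb$.

The diagonals on a path from $i$ to $j$ satisfy $a\ge i$ and $b\le j$, and they lie in different columns. A path without diagonals has value $Hj-hi$. A path with one diagonal has value $M_{ab}+h(a-i)+H(j-b)$. In the last case, a path with two diagonals has value at least $Hj-H(j+j-1)$.
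\end{proof}
\end{lemma}

The second gadget has no costs. It is essentially the grid of \cite{abboud}.

\begin{lemma} \label{lemma:selector}
Let $S_1,\dots,S_p\subseteq\{1,\dots,q\}$. There is a $p\times q$ grid with diagonals, all of whose costs are zero, in which every path from input $i$ to output $j$ has resource value at least $2ij-1$. This value is attained exactly if $j\in S_i$.

\begin{proof}
Give the edge entering $y_{ab}$ the value $2a$. If $b\in S_a$, add the diagonal $(a,b)$ with value $-1$. A path from $i$ to $j$ visits exactly one vertex $y_{a_bb}$ for each $b\le j$, where $i=a_1\le\dots\le a_j$. Let $k$ be the number of indices $b$ with $a_b>i$. If the path uses a diagonal in a column $b<j$, then $a_{b+1}>i$. So it uses at most $k+1$ diagonals, and its value is at least $2ij+2k-(k+1)$. The value $2ij-1$ occurs exactly when $k=0$ and the diagonal $(i,j)$ is used.
\end{proof}
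\end{lemma}

\begin{theorem} \label{thm:lower}
Let $0<\xi\le1/2$ and $\delta>0$. Suppose that planar acyclic graphs with costs in $\{0,1\}$ and polynomially bounded integer resource values have $\alpha$-oracles with query time $\calO(n^\delta)$, where
\begin{itemize}
\item[(a)] $\alpha<3/2$ and the space is $\calO(n^{2-\xi})$, or
\item[(b)] $\alpha<2$ and the space is $\calO(n^{3/2-\xi})$.
\end{itemize}
Then set disjointness has a data structure with space $\calO(N^{2-\xi/7})$ and query time $\calO(N^{2\delta})$.

\begin{proof}
We begin with a standard reduction of the universe. Put $D\coloneqq\lceil N^{\xi/7}\rceil$ and $q\coloneqq2D^2$. Store the answers to all queries that involve a set with more than $D$ elements, in space $\calO(N^2/D)$. Two disjoint sets of size at most $D$ remain disjoint with probability at least $1/2$ under a random map into $\{1,\dots,q\}$. So there are $\calO(\log N)$ maps such that each disjoint pair of small sets remains disjoint under one of them. Intersecting sets always have intersecting images. It therefore suffices to handle $\calO(\log N)$ instances with sets $S_1,\dots,S_N\subseteq\{1,\dots,q\}$.

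(a) Apply Lemma \ref{lemma:switch} to an $N\times q$ grid, with $h=1$ and $M_{ab}=0$ for $b\in S_a$. Place a mirror image with reversed edges below it, and identify corresponding outputs. For a query $(i,k)$, let $s$ be input $i$ of the first copy and $t$ input $k$ of the second. A path from $s$ to $t$ passes through exactly one output $j$.

Suppose that the path has cost at most $2$. If one of its halves has cost $0$, its resource value is at least $H(j-1)+1-H(j-1)>0$. Otherwise both halves have cost $1$. Then its resource value is non-negative, and the value $0$ can be attained exactly if $j\in S_i\cap S_k$. Hence $\copt(s,t,0)=2$ if the sets intersect, while every feasible path costs at least $3$ if they do not. The oracle distinguishes these cases. The graph has $n\in\calO(ND^2)$ vertices, so the oracle takes space $\calO(N^{2-\xi}D^4)=\calO(N^{2-3\xi/7})$.

(b) Let $g\coloneqq\lceil N^{1/3}\rceil$ and $p\coloneqq g^2$. After adding empty sets, divide the sets into $g$ groups of size $p$. Number the ordered pairs of groups by $a=1,\dots,p$. We use $2p$ grids of size $p\times q$ from Lemma \ref{lemma:selector}.
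\begin{itemize}
\item In \emph{source grid} $I$, for $1\le I\le p$, row $a$ holds the $I$-th set of the first group of pair $a$.
\item In \emph{target grid} $J$, for $1\le J\le p$, row $p+1-a$ holds the $J$-th set of the second group of pair $a$. The edges of the target grids are reversed.
\end{itemize}
Between them we place one $pq\times pq$ grid from Lemma \ref{lemma:switch}. Its rows are indexed by pairs $(I,b)$ and its columns by pairs $(J,b)$, in lexicographic order. We choose $h\coloneqq2(p+1)q$ and specify only the entries
\[
M_{(I,b),(J,b)}\coloneqq2-2(p+1)b~.
\]
Identify output $b$ of source grid $I$ with input $(I,b)$ of the middle grid, and output $b$ of target grid $J$ with its output $(J,b)$. Each small grid is attached to consecutive terminals, so the graph is planar.

Consider a query for the $I$-th set of the first group and the $J$-th set of the second group of pair $a$. Let $s$ be input $a$ of source grid $I$, and $t$ input $p+1-a$ of target grid $J$. A path from $s$ to $t$ has positive resource value in both small grids. If it has cost at most $1$ and is feasible, Lemma \ref{lemma:switch} forces it to cross the middle grid from some $(I,b)$ to $(J,b)$ by the corresponding diagonal. Its resource value is then at least
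\[
(2ab-1)+\bigl(2-2(p+1)b\bigr)+\bigl(2(p+1-a)b-1\bigr)=0~,
\]
and equality can be attained exactly if both sets contain $b$. Hence $\copt(s,t,0)=1$ if the sets intersect, while every feasible path costs at least $2$ if they do not. The graph has $n\in\calO(p^2q^2)=\calO(N^{4/3}D^4)$ vertices, so the oracle takes space $\calO(N^{2-4\xi/3}D^6)=\calO(N^{2-10\xi/21})$.

In both cases, we also store $\psi$ at the $\calO(N^{4/3})$ possible endpoints of queries. The total space is $\calO(N^{2-\xi/7})$. Since $n\in\calO(N^{5/3})$, the $\calO(\log N)$ oracle queries take time $\calO(N^{2\delta})$.
\end{proof}
\end{theorem}

\begin{corollary}
Let $\sigma(\alpha)$ be the infimum of all $\beta\ge1$ such that, for every $\delta>0$, the graphs of Definition \ref{def:oracle} have $\alpha$-oracles with space $\calO(n^\beta)$ and query time $\calO(n^\delta)$. Then $\sigma(\alpha)=1$ for $\alpha>3$, and $\sigma(\alpha)\le4/3$ for $\alpha>2$. Under Hypothesis \ref{hyp:sd}, moreover, $\sigma(\alpha)=3/2$ for $3/2<\alpha<2$, and $\sigma(\alpha)=2$ for $1<\alpha<3/2$.

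\begin{proof}
Tables for all pairs show that $\sigma(\alpha)\le2$ for $\alpha>1$. The rest follows from Theorems \ref{thm:threehalves}, \ref{thm:two}, \ref{thm:three} and \ref{thm:lower}.
\end{proof}
\end{corollary}

\section{Conclusions}

A planar graph with polynomially bounded integer costs can be stored in space $\calO(n^{1+\delta})$ so that RSP queries are answered in time $\calO(n^\delta)$, within the resource bound and at no more than $3+\eps$ times the optimal cost. Under the set disjointness hypothesis, the approximation schemes for single instances have no equally compact counterpart for queries, and the space exponent jumps at the factors $3/2$ and $2$.

We have not determined $\sigma(\alpha)$ for $\alpha=3/2$ or for $2\le\alpha\le3$. In particular, we do not know whether the factor $2+\eps$ can be reached in almost linear space.

\end{document}
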